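# Exact inflation factors and vertex bounds for tubes of systems with implicit convex dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tube-based controllers for an implicit model $g(x_{k+1},x_k,u_k)=0$ with differentiable convex components check the model at finitely many vertices and then solve it for the next state. We ask when such a check determines that state. We study a test that bounds the linearization error about a nonsingular seed by $s$ on a ball of radius $\lambda s$, in any absolute norm. The critical value of the inflation factor $\lambda$ is exactly the Riesz angle $\alpha\in[1,2]$ of the norm. Above it, the next state is unique in the ball and the chord iteration converges to it at rate $\alpha/\lambda$, without monotonicity or given derivative bounds. Below it, uniqueness can fail. In dimension $n$, a ball with $2n$ vertices certifies uniqueness for every $\lambda>2$, whereas $\lambda<2$ requires at least $2^{(2-\lambda)n}$ vertices. For the $2n$-vertex test with $1\le\lambda<2$, a next state exists, but approximating it is PPAD-complete for a simple family of models and CLS-complete for a variational subfamily. For $\lambda>2$ we obtain a trajectory optimization scheme with feasible iterates and $O(n^2)$ nonlinear constraints per time step.**

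## I. INTRODUCTION

Optimization-based control is dependable only if each of its online computations succeeds within the sampling period. For nonlinear systems, a common strategy is to replace the optimal control problem (OCP) by a sequence of convex programs. Each program is built around a feasible seed trajectory and encloses the effect of linearization errors in a tube. For explicit models with convex or difference-of-convex dynamics, these errors can be bounded by evaluating convex functions at the vertices of the tube [1], [2], [3].

Lishkova and Cannon [4] carried this idea over to implicit convex models, which include structure-preserving variational integrators [5]. An implicit model brings a new difficulty. After every convex program, a system of nonlinear equations must be solved to update the seed. The tube should therefore contain a solution, single it out, and allow it to be computed. The construction in [4] addresses the first requirement by placing a subsolution and a supersolution in the tube, with a number of constraints that grows exponentially with the dimension. This argument is valid for scalar states, but it fails in dimension two (Example 1 below).

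Other available tools meet the requirements in part. Convex restriction [6], [7] obtains existence from Brouwer's theorem, but the iteration that retrieves the state is not guaranteed to converge [6, Remark 2]. Theorems of Newton–Kantorovich type give uniqueness and convergence, but need bounds on the variation of the Jacobian. The classical Newton theory for convex maps avoids such bounds by assuming Jacobians with nonnegative inverses [8, Ch. 12–13].

In this paper we ask how far beyond the tube a convex model must be checked, and at how many vertices, for the next state to be determined. For the test introduced in Section III, the answer to the first question is the Riesz angle, a constant from the geometry of Banach lattices [9]. To our knowledge it has not previously been connected with convex equations. The answer to the second changes from linear to exponential at the inflation factor 2. Above this factor we obtain a corrected tube scheme.

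Section IV contains the lower bounds, including the cost of computing the state when the test is too weak. Section V treats variational models, whose discrete action provides a descent method below the critical factor. Section VI gives two examples.

## II. PROBLEM FORMULATION

Consider a system with state $x_k\in\mathbb R^n$, input $u_k$ and model

$$g(x_{k+1},z_k)=0,\qquad z_k=(x_k,u_k).\tag{1}$$

*Assumption 1:* The map $g$ has $n$ components. Each is defined everywhere, differentiable and jointly convex, and hence continuously differentiable.

Given $x_0$, convex quadratic costs $\ell_k$ and compact polytopes $\mathcal Z_k$, the problem to be solved is

**Nonlinear OCP:**

$$\min\ \sum_{k=0}^N\ell_k(z_k)\quad\text{subject to (1) for }k<N\text{ and }z_k\in\mathcal Z_k\text{ for }k\le N.\tag{2}$$

There is no input at $k=N$. A fixed linear feedback can be absorbed into $g$, $\ell_k$ and $\mathcal Z_k$.

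*Assumption 2:* The seed trajectory is feasible for (2), and $\partial g/\partial x_{k+1}$ is invertible at each of its steps.

For vectors, inequalities, absolute values, the maximum $a\vee b$ and the positive part $a^+$ are componentwise. We write $e_j$ for the unit vectors and $\mathbf 1$ for their sum. The norm $\|\cdot\|$ is *absolute*, meaning that $|a|\le|b|$ implies $\|a\|\le\|b\|$. Its unit ball is $B$, and $B_+=\{w\in B:w\ge0\}$. For the 1-norm, $B_+$ is the simplex $\Delta=\{w\ge0:\mathbf 1^Tw\le1\}$.

The *Riesz angle* [9] of the norm is

$$\alpha=\max\{\|a\vee b\|:a,b\in B_+\}\in[1,2].\tag{3}$$

For the $p$-norm with $n\ge2$ it equals $2^{1/p}$.

## III. PROPOSED APPROACH

Consider one time step and denote the next state by $y$. Let $C=\partial g/\partial y$ and $D=\partial g/\partial z$ at the seed point $(y^0,z^0)$, and define

$$Y(w,z)=y^0-C^{-1}\big(D(z-z^0)+w\big),\qquad \phi(w,z)=w+g(Y(w,z),z).\tag{4}$$

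The linearized model takes the value $-w$ at $(Y(w,z),z)$, so $\phi$ is the linearization error. It is nonnegative and componentwise convex. We omit $z$ when it is fixed.

The point $Y(w)$ solves (1) exactly when $w=\phi(w)$. The iteration

$$w_{t+1}=\phi(w_t),\qquad w_0=0\tag{5}$$

is the chord method $y\leftarrow y-C^{-1}g(y,z)$.

For an *inflation factor* $\lambda>0$, we say that $(z,s)$ passes the test if

$$\|\phi(w,z)\|\le s\qquad\text{for all }w\in\lambda sB.\tag{6}$$

The function $\|\phi\|$ is convex. If $B$ is a polytope, (6) therefore consists of one convex constraint on $(z,s)$ for each vertex. The next state will be enclosed in $Y(sB_+,z)$. The inflated set $\lambda sB$ only supplies test points, which need not satisfy the state constraints.

For the control scheme we use the 1-norm and simplex cross-sections $X_k=a_k+b_k\Delta$, as has been done for explicit models [1], [2]. Let $Y_k,\phi_k$ denote (4) at step $k$. The variables are $u_k$, $a_k$ and the scalars $b_k,s_k\ge0$.

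**Convex OCP:**

$$\min\ \sum_{k=0}^N\max_{x\in X_k}\ell_k(x,u_k)\tag{7a}$$

subject to $X_0=\{x_0\}$ and, for every vertex $x$ of $X_k$,

$$(x,u_k)\in\mathcal Z_k,\qquad k\le N,\tag{7b}$$

$$\mathbf 1^T\phi_k(\pm\lambda s_ke_j,x,u_k)\le s_k,\qquad j=1,\dots,n,\quad k<N,\tag{7c}$$

$$Y_k(s_k\Delta,x,u_k)\subseteq X_{k+1},\qquad k<N.\tag{7d}$$

Constraints (7b) and (7d) are linear. There are $2n(n+1)$ convex constraints (7c) per time step.

**Algorithm 1**

1. Choose $\lambda>2$ and a seed satisfying Assumption 2.
2. Linearize about the seed and solve (7).
3. For $k=0,\dots,N-1$, set $x_{k+1}=Y_k(w^*,x_k,u_k)$, where $u_k$ is optimal in (7) and $w^*$ is the limit of (5).
4. Take this trajectory as the seed and return to step 2.

### A. Uniqueness and convergence guarantees

The first result measures distances in a norm that depends on the base point. This device is modelled on the Earle–Hamilton theorem for holomorphic maps [10], with convexity taking the place of the Cauchy estimates.

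*Theorem 1:* Let Assumptions 1 and 2 hold, and let $(z,s)$ pass (6) with $s>0$.

(a) If $\lambda\ge1$, then $\phi$ has a fixed point in $sB_+$.

(b) If $\lambda>\alpha$, then $\phi$ has exactly one fixed point $w^*$ in $\lambda sB$, and (5) satisfies

$$\|w_t-w^*\|\le\frac{\lambda}{\lambda-1}\Big(\frac\alpha\lambda\Big)^t s.\tag{8}$$

Moreover, the Jacobian of $\phi$ at $w^*$ has spectral radius at most $\alpha/\lambda$, and $\partial g/\partial y$ is invertible at $(Y(w^*),z)$.

*Proof* Rescale so that $s=1$. Then $\phi$ maps $\lambda B$ into $B_+$, and (a) follows from Brouwer's theorem. Every fixed point in $\lambda B$ lies in $B_+$.

Let $\lambda>1$, and write $J(w)$ for the Jacobian of $\phi$. For $w\in B_+$, the set

$$\{v:\|\,w+|v|\,\|\le\lambda\}$$

is closed, convex and symmetric, and lies between $(\lambda-1)B$ and $\lambda B$. It is therefore the unit ball of a norm $N_w$ with

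$$\|v\|/\lambda\le N_w(v)\le\|v\|/(\lambda-1).\tag{9}$$

Suppose that $N_w(v)\le1$. Then $w\pm v\in\lambda B$, so $\phi(w\pm v)\in B_+$. Convexity gives $\phi(w)\pm J(w)v\le\phi(w\pm v)$, and hence

$$0\le\phi(w)+|J(w)v|\le\phi(w+v)\vee\phi(w-v).\tag{10}$$

The right-hand side has norm at most $\alpha$. If $\lambda\ge\alpha$, it follows that

$$\Big\|\phi(w)+\frac\lambda\alpha|J(w)v|\Big\|\le\frac\lambda\alpha\big\|\phi(w)+|J(w)v|\big\|\le\lambda.$$

By homogeneity, for all $v$,

$$N_{\phi(w)}(J(w)v)\le\frac\alpha\lambda N_w(v).$$

By the chain rule and (9), the Jacobian of the $t$-fold iterate $\phi^t$ has induced norm at most $\frac{\lambda}{\lambda-1}(\alpha/\lambda)^t$ on $B_+$. Since $B_+$ is convex, this is a Lipschitz constant for $\phi^t$. For $\lambda>\alpha$ it tends to zero, which proves uniqueness and (8).

The same bound holds for $J(w^*)^t$ and gives the spectral radius. Finally, (4) gives $\partial g/\partial y=(I-J(w^*))C$, which is invertible. □

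*Remark 1:* The fixed point argument uses only that $\phi$ is nonnegative, differentiable and componentwise convex. It therefore extends to differences $g=g^1-g^2$ of maps satisfying Assumption 1. Let $\phi^1,\phi^2$ be their linearization errors at $Y(w)$, and require $\mathbf 1^T(\phi^1+\phi^2)\le s$ at the $2n$ points $\pm\lambda se_j$. The map $(w^1,w^2)\mapsto(\phi^1,\phi^2)(w^1-w^2)$ then passes the 1-norm test in $\mathbb R^{2n}$. For $\lambda>2$, the model thus has exactly one solution with $\|w\|_1\le s$, and the chord method converges to it at rate $2/\lambda$.

*Theorem 2:* Under Assumptions 1 and 2, every convex program in Algorithm 1 has a solution, every seed satisfies Assumption 2, and the cost of the seeds is non-increasing. An accumulation point of the seeds is a KKT point of (2) if the matrices $\partial g/\partial x_{k+1}$ are invertible there and the Mangasarian–Fromovitz constraint qualification holds there.

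*Proof* The feasible set of (7) is compact, and it contains the seed with $b_k=s_k=0$.

If $x_k\in X_k$, then (7b)–(7d) hold at $x=x_k$ by convexity. For $s_k>0$, Theorem 1 gives $x_{k+1}\in X_{k+1}$ with an invertible Jacobian. For $s_k=0$ we have $\phi_k(0)=0$, and also $J(0)=0$ because $\phi_k\ge0$, so the same conclusion holds. By induction the new seed satisfies Assumption 2. Its cost is at most the optimal value of (7), which is at most the cost of the old seed.

Suppose that an accumulation point as described is not a KKT point. By Motzkin's theorem of the alternative, some direction $(\delta x_k,\delta u_k)$ with $\delta x_0=0$ satisfies the linearized dynamics there and strictly decreases, to first order, the cost and every active inequality constraint. For nearby seeds, keep $\delta u_k$ and recompute $\delta x_k$ from their own linearized dynamics. By continuity the decrease remains uniformly strict.

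Set $u_k=u_k^0+t\,\delta u_k$ and $s_k=\eta t$, and let $X_{k+1}$ be the smallest simplex $a+b\Delta$ satisfying (7d). By induction, $X_k$ lies within distance $O(\eta t)$ of $x_k^0+t\,\delta x_k$, uniformly over these seeds. Fix $\eta>0$ small enough that the strict decrease holds throughout the tube.

The left side of (7c) is $o(t)$ uniformly, because the Jacobian of $g$ is uniformly continuous on compact sets. Hence one small $t>0$ gives, for all sufficiently close seeds, a feasible point of (7) that lowers the cost by a fixed amount. This contradicts the convergence of the costs, which are monotone and bounded. □

## IV. LIMITS OF VERTEX TESTS

The models in this section use the smoothed ramp

$$\rho(t)=\begin{cases}0,&t\le-1,\\ (t+1)^2/4,&|t|\le1,\\ t,&t\ge1,\end{cases}$$

applied componentwise. It is convex, nondecreasing, differentiable and 1-Lipschitz, with $t^+\le\rho(t)\le t^++\frac14$.

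Let $\psi$ be differentiable and componentwise convex, let $L$ be a nonnegative matrix, and let $\bar u\ge1+\max_i\psi_i(0)$. The scalar-input model

$$g=-y+L\rho\big(\psi(y)+(u-\bar u)\mathbf 1\big)\tag{11}$$

satisfies Assumption 1. At the origin it has $g=0$, $C=-I$ and $D=0$. At $u=\bar u$ it gives $\phi(w)=L\rho(\psi(w))$. Every such map therefore arises from a model with a nonsingular seed.

### A. Critical factor and number of vertices

We say that a test *certifies uniqueness* if $\phi$ has exactly one fixed point in $sB_+$ for every model, nonsingular seed and pair $(z,s)$ that pass it. Theorem 1 shows that (6) does so for $\lambda>\alpha$. This threshold is exact for each norm.

*Theorem 3:* For every absolute norm and $0<\gamma<\alpha/\lambda$, some model passes (6) and has a fixed point in $sB_+$ at which $\gamma$ is an eigenvalue of $J$. If $\lambda<\alpha$, some model passes (6) and has a segment of fixed points in $sB_+$.

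*Proof* Take $a,b$ attaining (3). Keeping each coordinate in just one vector where it is largest, we may assume that their supports are disjoint. Then $v=a-b$ has norm $\alpha$. Choose a linear functional $\pi$ with $\pi(v)=1$ and $|\pi(w)|\le\|w\|/\alpha$. With $c=2\cdot\mathbf 1$, put

$$\phi(w)=\rho\big(c+\gamma\,\pi(w-c)\,v\big).$$

The positive part of $tv$ is $|t|a$ or $|t|b$. Hence $\|\phi(w)\|\le\gamma\|w\|/\alpha+\text{const}$, and (6) holds for all large $s$. The point $c$ is fixed, and $J(c)v=\gamma v$. If $\lambda<\alpha$, we can take $\gamma=1$, and then $c+tv$ is fixed for all small $|t|$. □

Boxes have $\alpha=1$ but need $2^n$ test points. The next result shows that no choice of shape avoids this exponential growth.

*Theorem 4:* (a) If $B$ is a polytope with $n_v$ vertices, then

$$\alpha\ge2-\frac{\log_2n_v}{n},\tag{12}$$

with equality for boxes. Thus, if (6) certifies uniqueness, then $n_v\ge2^{(2-\lambda)n}$.

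(b) Let $1\le\lambda<2$ and let the absolute norm be arbitrary. Let $\mathcal V$ be any set of $n_v$ points with $B_+\subseteq\mathrm{Co}\,\mathcal V\subseteq\lambda B$. If the test "$\|\phi(sv)\|\le s$ for all $v\in\mathcal V$" certifies uniqueness, then $n_v\ge e^{c_\lambda n}$, where $c_\lambda>0$ depends only on $\lambda$.

*Proof* We use Lozanovskii's normalization [11]. Rescale the coordinates so that $\prod_iw_i$ is maximized over $B_+$ at $\mathbf 1/n$. This changes neither $\alpha$ nor $n_v$. The optimality condition gives $\mathbf 1^Tw\le1$ on $B$, so

$$\mathbf 1/n\in B_+,\qquad\|w\|_1\le\|w\|.\tag{13}$$

(a) Write $\mathbf 1/n$ as a convex combination, with positive weights, of vertices $v^1,v^2,\dots$ of $B$. By (13), each satisfies $\mathbf 1^Tv^j=1$ and $v^j\ge0$. Sign changes map vertices to vertices, so each $v^j$ has at most $\log_2n_v$ nonzero entries. By averaging,

$$\text{for every index set }I\text{ there is a }j\text{ with }\sum_{i\in I}v^j_i\le|I|/n.\tag{14}$$

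Taking $I$ to be the support of $v^1$ gives

$$\alpha\ge\|v^1\vee v^j\|_1\ge2-|I|/n.$$

This proves (12). The bound on $n_v$ follows because Theorem 3 forces $\lambda\ge\alpha$.

(b) Condition (6) implies the stated test, so again $\lambda\ge\alpha$. Put $k=\lceil512\ln n_v\rceil$, and let $I$ be an index set with $|I|\ge n/2$. Let $\sigma$ have independent uniform signs on $I$ and zeros elsewhere. Since $\sigma^+/n\in B_+\subseteq\mathrm{Co}\,\mathcal V$,

$$\mathbb E\max_{v\in\mathcal V}\sigma^Tv\ge|I|/(2n)\ge1/4.$$

Split the restriction of each $v$ to $I$ as $v'+v''$, where $v'$ keeps the $k$ entries of largest magnitude. As $\|v\|_1\le2$, we have $\|v''\|_2^2\le4/k$. The maximal inequality for sub-Gaussian variables [12, Sec. 2.5] gives

$$\mathbb E\max_{v\in\mathcal V}\sigma^Tv''\le\sqrt{(4/k)\,2\ln n_v}\le1/8.$$

So for some $v$, the vector $|v'|$ has 1-norm at least $1/8$, norm at most $2$, and at most $k$ nonzero entries, all in $I$.

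Let $r$ be the largest integer with $2^rk\le n/2$. If $r\ge1$, repeating this construction on unused indices yields $2^r$ such vectors with disjoint supports. Combining them in pairs, as in James's blocking argument [13], shows that their sum has norm at most $2\alpha^r$. Thus $2^r/8\le2\lambda^r$, which means

$$r\le r_\lambda:=4/\log_2(2/\lambda).$$

This bound is trivial if $r\le0$. Since $n_v\ge2$, we conclude that $514\ln n_v\ge k>2^{-r_\lambda-2}n$. □

### B. Computational complexity

For $1\le\lambda<2$ a next state still exists, and one might be content with any solution in the tube. With few vertices, even this is expensive. Recall that $\phi(w)-w$ is the model residual $g$.

*Theorem 5:* Let $1\le\lambda<2$. There are constants $c,c'>0$, depending only on $\lambda$, with the following property. Let $B$ be a polytope with $n_v$ vertices, and let $m=\lfloor cn/\log_2n_v\rfloor$ be sufficiently large. Suppose that a deterministic algorithm accesses the model through values and Jacobians of $g$, and returns $w$ with $\|\phi(w)-w\|\le m^{-c'}s$ whenever (6) holds. Then it needs $2^{\Omega(m)}$ evaluations in the worst case. For the 1-norm one may take $m=\lfloor n/2\rfloor$.

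*Proof* See the Appendix. □

The difficulty persists for models given by a formula. For an invertible rational matrix $P$, consider

$$g(y,u)=-y+u+\rho(Py-\mathbf 1),\tag{15}$$

with the origin as seed. Here $\phi(w)=\rho(Pw+b)$, where $b=Pu-\mathbf 1$ can be any rational vector.

Let STEP($\lambda$) be the following problem. Given rational $P$, $u$, $s>0$ and $\varepsilon>0$ in binary such that (6) holds in the 1-norm, find $w\in s\Delta$ with $\|\phi(w)-w\|_1\le\varepsilon s$. Recall that PPAD is the complexity class of finding approximate Brouwer fixed points.

*Theorem 6:* Fix a rational $\lambda>0$.

(a) If $\lambda>2$, then STEP($\lambda$) can be solved in polynomial time.

(b) If $1\le\lambda<2$, then STEP($\lambda$) is PPAD-complete, even for $\varepsilon=\Omega(1/n)$.

(c) If $\lambda<1$, then it is NP-hard to decide whether an instance passing the test has a solution of $g=0$.

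*Proof* See the Appendix. □

*Remark 2:* At $\lambda=2$, Theorem 1 applies to $(1-\varepsilon/2)\phi$. This gives a residual of at most $\varepsilon s$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations. We do not know whether polynomial time in $\log(1/\varepsilon)$ is achievable at this value.

## V. VARIATIONAL MODELS

For a mechanical system with mass matrix $M\succ0$, potential $V$ and time step $h$, the variational model [4, Eq. (20)] determines the next configuration $y\in\mathbb R^n$ from

$$g=-M^{-1}\nabla S(y)=0,\qquad S(y)=\tfrac12\|y-\hat q\|_M^2+h^2V\Big(\frac{y+q}2\Big).\tag{16}$$

Here $\|v\|_M^2=v^TMv$, $q$ is the current configuration, and $\hat q$ is affine in the current configuration, momentum and input. The next momentum then follows explicitly. Assumption 1 holds if $M^{-1}\nabla V$ is differentiable and componentwise concave. The one-step results above apply, since they do not depend on the dimension of $z$.

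Let $H$ be the Hessian of $S$ at the seed, so that $C=-M^{-1}H$. The class CLS describes the complexity of gradient descent and equals PPAD ∩ PLS, where PLS is the class of discrete local search problems [14].

*Theorem 7:* (a) Let (16) satisfy Assumption 1, let $H\succ0$, and let (6) hold in the 1-norm with $\lambda>1$ and $s>0$. Put $\Lambda=(\lambda+1)/(\lambda-1)$ and $W=MH^{-1}M$. Starting from $0$, the damped iteration $w\leftarrow w+(\phi(w)-w)/\Lambda$ stays in $s\Delta$ and reaches $\|g\|_1\le\varepsilon s$ within

$$\big\lceil2n\Lambda^2\,\mathrm{cond}_2(W)/\varepsilon^2\big\rceil$$

steps.

(b) If $P=P^T\succ0$, then (15) has the form (16). For rational $1\le\lambda<2$, STEP($\lambda$) restricted to such $P$ is CLS-complete.

*Proof* (a) Each step is a convex combination of $w$ and $\phi(w)$, so it stays in $s\Delta$. By (9) and (10), $\|J\|_1\le2/(\lambda-1)$ on $s\Delta$. The matrix $J$ is similar to $I-\nabla^2S\,H^{-1}$. Hence $\nabla^2S\preceq\Lambda H$ on $Y(s\Delta)$.

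In terms of $y$, the step is $-\Lambda^{-1}H^{-1}\nabla S$. It therefore lowers $S$ by at least $\|g\|_W^2/(2\Lambda)$. In particular, a minimizer $y^*=Y(w^*)$ of $S$ over $Y(s\Delta)$ satisfies $\nabla S(y^*)=0$. It follows that

$$S(Y(0))-S(y^*)\le\tfrac\Lambda2\|w^*\|_W^2\le\Lambda s^2\|W\|_2.$$

One of the first $T$ iterates thus has $\|g\|_W^2\le2\Lambda^2s^2\|W\|_2/T$. The claim follows from $\|g\|_1^2\le n\|W^{-1}\|_2\|g\|_W^2$.

(b) Let $\varrho'=\rho$. Take $M=P$, $h=1$, $q=0$, $\hat q=u$ and $V(\zeta)=-\sum_i\varrho(2(P\zeta)_i-1)$. Then $M^{-1}\nabla V=-2\rho(2P\zeta-\mathbf 1)$ is concave, and (16) becomes (15).

In this case $\nabla^2S\preceq P=H$ everywhere. The step $w\leftarrow\phi(w)$ therefore lowers $S$ by at least $\frac12\|g\|_P^2$. Unless $w$ solves STEP, this decrease exceeds a positive rational of polynomial bit length. Rounding the step down to a sufficiently fine grid in $s\Delta$ gives a local search problem whose local optima solve STEP. The problem is thus in PLS, and it is in PPAD by Theorem 6. Hardness is proved in the Appendix. □

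For $1<\lambda<2$ and polynomially conditioned $W\succ0$, a variational step can therefore be solved to inverse-polynomial accuracy with polynomially many evaluations. Theorem 5 rules this out for general convex models.

## VI. EXAMPLES

**Example 1** Let $n=2$ and $g=y-x-u$, with zero seed and state constraint $y_1-y_2\le1$. Take $x=0$ and $u=(1,-1)$. At $y^-=(-1,-1)$ we have $g=(-2,0)\le0$. At $y^+=(1,1)$ the linearized model equals $(0,2)\ge0$.

The segment $[y^-,y^+]$ thus satisfies the hypotheses of [4, Lemma 1] and the state constraint. However, the only next state is $(1,-1)$, which lies outside the segment and violates the constraint. In (7), constraints (7b) and (7d) exclude this input.

**Example 2** The Fermi–Pasta–Ulam example of [4] has $M=I$, $h=10^{-2}$, $|q_i|\le10$ and

$$V(q)=625(q_1+q_2)^2+q_1^3+q_2^3.$$

The convex choice of sign is $g=\nabla S$. At every feasible seed, $C\succeq(1-15h^2)I$. With $d=Y(0,z)-y^0+q-q^0$, the 1-norm test consists of four second-order cone constraints,

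$$\tfrac38h^2\,\|d\mp\lambda sC^{-1}e_j\|_2^2\le s,\qquad j=1,2.$$

Take $\lambda=4$ and $s=\frac32h^2\|d\|_2^2$. For $\|d\|_2\le1600$ we have $\lambda s\|C^{-1}e_j\|_2\le\|d\|_2$, so the test is passed. This range is far larger than the operating region, and each chord step halves the bound (8).

## VII. CONCLUSION

For implicit convex models, a convex test on function values can guarantee that the next state exists, is unique in the tube, and can be computed at a known rate. The critical inflation factor for this test is the Riesz angle of the norm. Any factor above 2 can be used with $2n$ vertices, while any fixed factor below 2 requires exponentially many to certify uniqueness. Whether (12) is tight for $1<\alpha<2$ remains open.

Our guarantees concern the trajectory selected by the tube. If the model has further solutions outside the test region, a receding horizon implementation must also assume that the plant follows the selected one.

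## APPENDIX

We encode a signed variable as the difference of two nonnegative ones. Apart from a constant offset, only one of the two outputs can be large, which produces the factor 2. Damping a hard problem to place it next to a contraction threshold is a known device; see for example [15].

Let $F:\mathbb R^m\to\mathbb R^m$, $\kappa:\mathbb R^m\to[1,\infty)$, $0<\delta<1$ and $K\ge1$. For $w=(w',w'')\in\mathbb R^{2m}$ define

$$\xi=\frac{w'-w''}{2K},\qquad\theta=\xi+\delta F(\xi),\qquad\phi(w)=\rho\begin{pmatrix}K(\kappa(\xi)\mathbf 1+\theta)\\K(\kappa(\xi)\mathbf 1-\theta)\end{pmatrix}.\tag{17}$$

The bounds on $\rho$ give

$$\|\phi(w)\|_1\le m\big(2K\kappa+\tfrac12\big)+K\|\theta\|_1.\tag{18}$$

Let $\mathrm{sat}_\kappa$ denote the projection onto $[-\kappa,\kappa]^m$.

*Lemma 1:* If $\|\phi(w)-w\|_\infty\le\frac12$, then

$$\|\xi-\delta F(\xi)-\mathrm{sat}_\kappa\theta\|_\infty\le2/K.\tag{19}$$

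Moreover, $\pm F_i(\xi)>1/(\delta K)$ implies $\pm\theta_i>\kappa$.

*Proof* We have $(\kappa\mathbf 1+\theta)^+-(\kappa\mathbf 1-\theta)^+=\theta+\mathrm{sat}_\kappa\theta$. Subtracting the two blocks of $\phi(w)-w$ therefore gives

$$\|2\xi-\theta-\mathrm{sat}_\kappa\theta\|_\infty\le5/(4K).$$

Both claims follow from $2\xi-\theta=\xi-\delta F=\theta-2\delta F$. □

### A. Proof of Theorem 5

We use the following result of Hirsch, Papadimitriou and Vavasis [16]. There are absolute constants $L_0>0$ and $0<\eta<1$ such that deterministically finding $\zeta$ with $\|f(\zeta)-\zeta\|_\infty\le\eta$ requires $2^{\Omega(m)}$ evaluations, for self-maps $f$ of $[-1,1]^m$ that are $L_0$-Lipschitz in the maximum norm. Extend such an $f$ to $\mathbb R^m$ as $f\circ\mathrm{sat}_1$.

*Smoothing.* We use a standard cover by shifted grids. Let $\nu=\eta/(2L_0)$. Choose a smooth 1-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes within $1/(4(m+1))$ of the integers, equals 1 at distance at least $1/(2(m+1))$ from them, and has $\chi'=O(m)$ and $\chi''=O(m^2)$. For $j=0,\dots,m$ put

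$$\chi_j(\xi)=\prod_{i=1}^m\chi\Big(\frac{\xi_i}\nu-\frac j{m+1}\Big),\qquad\tilde f(\xi)=\frac{\sum_j\chi_j(\xi)f(c_j(\xi))}{\sum_j\chi_j(\xi)}.$$

Here $c_j(\xi)$ is the centre of a cell containing $\xi$ in the grid $\nu(\mathbb Z+\frac j{m+1})^m$.

Each coordinate makes a factor smaller than 1 for at most one $j$, so the denominator is at least 1. Hence $\tilde f$ is smooth, takes values in $[-1,1]^m$, and is within $\eta/4$ of $f$. The Hessians of its components have spectral norm at most some $\Gamma\ge1$ that is polynomial in $m$ and independent of $f$. Its value and Jacobian at a point require $m+1$ evaluations of $f$.

*The 1-norm.* Put $\tau=12m/(2-\lambda)$, and in (17) take

$$F=\tilde f-\xi,\quad\delta=\frac1{\Gamma\tau^2},\quad\kappa=1+\tfrac12\delta\Gamma\|\xi\|_2^2,\quad K=\frac2{\delta\eta},\quad s=\tau K.$$

The functions $\kappa\pm\theta_i$ are convex. Thus (11) realizes $\phi$, with $\bar u=3K$ for every $f$.

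If $\|w\|_1\le\lambda s$, then $\|\xi\|_1\le\lambda\tau/2$, $\kappa\le2$ and $\|\theta\|_1\le\|\xi\|_1+m$. By (18),

$$\|\phi(w)\|_1\le6mK+\lambda s/2=s,$$

so the test is passed.

Suppose that $\|\phi(w)-w\|_1\le\frac12$. If $F_i(\xi)>\eta/2$, Lemma 1 gives $(1-\delta)\xi_i+\delta\tilde f_i>1$. This forces $\xi_i>1$ and hence $F_i<0$, a contradiction. The other sign is symmetric, so $\|\tilde f(\xi)-\xi\|_\infty\le\eta/2$. The point $\zeta=\mathrm{sat}_1\xi$ then satisfies

$$\|f(\zeta)-\zeta\|_\infty\le\|f(\zeta)-\xi\|_\infty\le\eta.$$

Since $s$ is polynomial in $m$, this proves the claim for the 1-norm. For odd $n$, append a zero component to $\phi$.

*Other polytopes.* Normalize $B$ as in (13). Put $\lambda'=1+\lambda/2$, $\beta=1-\lambda/\lambda'$ and $c=\beta/2$, so that $2m\log_2n_v\le\beta n$.

Apply (14) repeatedly, with $I$ the set of indices already used, and delete the entries in $I$ from the vertex found. This gives $2m$ vectors in $B_+$ with disjoint supports $I_j$ and 1-norms at least $1-\beta$. Scale them to unit 1-norm and take them as the columns of $L$. Define $(Rw)_j=\sum_{i\in I_j}w_i$. Then

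$$RL=I,\qquad\|Rw\|_1\le\|w\|,\qquad\|L\omega\|\le\|\omega\|_1/(1-\beta).$$

Let $\phi$ and $s$ be as above, with $\lambda'$ in place of $\lambda$. The map $\tilde\phi(w)=L\phi(Rw)$ is realized by (11), and it passes (6) with factor $\lambda$ and size $s/(1-\beta)$. Finally,

$$\|\phi(Rw)-Rw\|_1\le\|\tilde\phi(w)-w\|,$$

so the lower bound transfers to $\tilde\phi$. □

### B. Proof of Theorem 6 and of hardness in Theorem 7

(a) The proof of Theorem 1 shows that $\phi$ is 2-Lipschitz on $s\Delta$. By (8), $t=O(\log(1/\varepsilon))$ iterations come within $\varepsilon s/6$ of $w^*$. Rounding each iterate down, with error at most $2^{-t}\varepsilon s/6$, keeps it in $s\Delta$ and adds at most $\varepsilon s/6$ to the final error. The residual is then at most $\varepsilon s$, and all numbers have polynomial length.

(b) Finding a point of small residual for a polynomial-time computable self-map of a polytope, with a Lipschitz constant of polynomial bit length, is in PPAD [17]. This gives membership.

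For hardness, let $F(\zeta)=A\zeta+d$ with $\|A\|_1,\|A\|_\infty,\|d\|_\infty\le1$. Consider the problem of finding $\zeta\in[-1,1]^m$ such that

$$\pm F_i(\zeta)>\eta\ \Longrightarrow\ \zeta_i=\pm1\qquad\text{for all }i.\tag{20}$$

For some constant accuracy, it is PPAD-hard to find an approximate Nash equilibrium of a polymatrix game of degree three with two actions per player [18]. Let $(1+\zeta_i)/2$ be the probability of the first action of player $i$, and let $F_i$ be its payoff advantage divided by an absolute constant. This shows that (20) is PPAD-hard for a constant $\eta>0$.

For symmetric $A$, (20) asks for an approximate KKT point of a quadratic function on a box. With $\eta$ given in binary, this is CLS-hard [19].

In (17) take

$$\kappa=1,\qquad\delta=\min\Big\{\frac\eta5,\frac{2-\lambda}4\Big\},\qquad K=\delta^{-2},\qquad s=\frac{12mK}{2-\lambda}.$$

Then $\phi(w)=\rho(P_0w+b)$ for a rational $b$, where

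$$P_0=\frac12\begin{pmatrix}I+\delta A&-(I+\delta A)\\-(I+\delta A)&I+\delta A\end{pmatrix}.$$

The eigenvalues of $P_0$ are $0$ and those of $I+\delta A$, which have positive real part. Hence $P=P_0+I/(8s)$ is invertible, and it is symmetric positive definite when $A$ is symmetric.

The map $\hat\phi(w)=\rho(Pw+b)$ comes from (15). It differs from $\phi$ by at most $\frac14$ in 1-norm when $\|w\|_1\le2s$. For $\|w\|_1\le\lambda s$, (18) gives

$$\|\hat\phi(w)\|_1\le3mK+(1+\delta)\lambda s/2\le s,$$

so $\hat\phi$ passes the test.

A solution of STEP with $\varepsilon=1/(4s)$ satisfies the hypothesis of Lemma 1. Put $\zeta=\mathrm{sat}_1\theta$. By (19),

$$\|\xi-\zeta\|_\infty\le\delta\big(2+\|\xi-\zeta\|_\infty\big)+2\delta^2.$$

Since $\delta\le\frac14$, this gives $\|\xi-\zeta\|_\infty\le4\delta$. If $\pm F_i(\zeta)>\eta\ge5\delta$, then $\pm F_i(\xi)>\delta=1/(\delta K)$, and Lemma 1 gives $\zeta_i=\pm1$. Thus $\zeta$ solves (20), which proves both hardness claims. For constant $\eta$ we have $\varepsilon=\Omega(1/n)$.

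(c) Take an instance of the NP-complete subset sum problem, with positive integers $a_1,\dots,a_m$ and target $a_0$. For $n=m+2$, let $\phi(w)=\rho(w+\delta F(w))$ with

$$F_i=w_i-K\quad(i\le m),\qquad F_{m+1}=-F_{m+2}=\sum_{i=1}^ma_iw_i-Ka_0.$$

The Jacobian $F'$ does not depend on $K$. Choose $\delta>0$ with $\delta\|F'\|_1<\min\{1,1/\lambda-1\}$, and then $K>\max\{1/\delta,\sum_{i=1}^m a_i\}$. The matrix $P=I+\delta F'$ is invertible and $\lambda\|P\|_1<1$. The test therefore holds for

$$s=nK+\|\phi(0)\|_1/(1-\lambda\|P\|_1).$$

At a fixed point, the properties of $\rho$ give $w\ge0$, $F\le0$, and $F_i=0$ whenever $w_i\ge1$. Hence $w_i\in[0,1)\cup\{K\}$ for $i\le m$, and $\sum_ia_iw_i=Ka_0$. Because $K>\sum_{i=1}^m a_i$, the indices $i\le m$ with $w_i=K$ solve the subset sum instance.

Conversely, given a solving subset, put $w_i=K$ on it, $w_i=0$ for the other $i\le m$, and $w_{m+1}=w_{m+2}=1$. Since $\delta K>1$, this is a fixed point. □

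## REFERENCES

[1] Y. Lishkova and M. Cannon, "A successive convexification approach for robust receding horizon control," arXiv:2302.07744.

[2] N. Krausch *et al.*, "Handling nonlinearities and uncertainties of fed-batch cultivations with difference of convex functions tube MPC," arXiv:2312.00847, 2023.

[3] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo, and D. Limon, "Configuration-constrained tube MPC for difference-of-convex nonlinear systems," arXiv:2609.07809, 2026.

[4] Y. Lishkova and M. Cannon, "Optimization-based trajectory generation and receding horizon control for systems with convex dynamics," in *62nd IEEE Conference on Decision and Control*, 2023.

[5] J. E. Marsden and M. West, "Discrete mechanics and variational integrators," *Acta Numerica*, vol. 10, pp. 357–514, 2001.

[6] D. Lee, K. Turitsyn, and J.-J. Slotine, "Sequential convex restriction and its applications in robust optimization," arXiv:1909.01778, 2019.

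[7] D. Lee, K. Turitsyn, and J.-J. Slotine, "Robust model predictive control for nonlinear systems using convex restriction," arXiv:2003.00345, 2020.

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[9] J. M. Borwein and B. Sims, "Nonexpansive mappings on Banach lattices and related topics," *Houston Journal of Mathematics*, vol. 10, no. 3, pp. 339–356, 1984.

[10] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," in *Global Analysis*, Proc. Sympos. Pure Math., vol. 16, 1970, pp. 61–65.

[11] G. Ya. Lozanovskii, "On some Banach lattices," *Siberian Mathematical Journal*, vol. 10, pp. 419–431, 1969.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[13] R. C. James, "Uniformly non-square Banach spaces," *Annals of Mathematics*, vol. 80, pp. 542–550, 1964.

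[14] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," *Journal of the ACM*, vol. 70, no. 1, 2022.

[15] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan, "On the computational complexity of performative prediction," arXiv:2601.20180, 2026.

[16] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[17] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, no. 6, pp. 2531–2597, 2010.

[18] A. Rubinstein, "Inapproximability of Nash equilibrium," *SIAM Journal on Computing*, vol. 47, no. 3, pp. 917–959, 2018.

[19] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *ACM Symposium on Theory of Computing*, 2024; arXiv:2311.13738.
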